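# Componentwise adaptation needs only polylogarithmically many sweeps on well-conditioned log-concave targets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The single component adaptive Metropolis (SCAM) algorithm of Haario, Saksman and Tamminen sweeps through the coordinates in a fixed order. It tunes each proposal variance from the whole past of that coordinate. The algorithm was designed for high dimensional problems, but its convergence theory has not explained why it works there.

We prove a bound for the unmodified algorithm, with adaptation at every sweep. The target may be any smooth, strongly log-concave density on $\mathbb R^d$ that has condition number $\kappa$ after an unknown rescaling of the coordinates. In the rescaled coordinates, the starting point is at distance $O(\sqrt d)$ from the mode and the variance floor is $O(1)$. The initial non-adaptive period is bounded. Then the number of sweeps needed for a given mean square accuracy per coordinate is polynomial in $\kappa$, the inverse accuracy, $\log d$, and the logarithm of the mismatch between the initial tuning and the true scales. Accuracy refers to the time-averaged Wasserstein distance and to the estimated means and standard deviations. No sparsity or weak dependence is assumed.

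Keywords: adaptive Markov chain Monte Carlo, Metropolis-within-Gibbs, deterministic scan, high dimension, log-concavity.

2020 Mathematics Subject Classification: 65C05, 65C40, 60J22

## 1 Introduction

The parameters of a large inverse problem often have very different scales, and there are too many of them to tune a sampler by hand. Haario, Saksman and Tamminen [8] observed that their adaptive Metropolis algorithm [7] deteriorates as the dimension approaches 100, and they suspected that the adaptation itself might be responsible. They proposed SCAM as a remedy. In their tests 5000 sweeps were enough in dimension 150 and also in dimension 1000. Their theorem, however, is a law of large numbers in fixed dimension. It leaves open whether the number of sweeps must grow substantially with the dimension.

### 1.1 Theory of adaptive algorithms

The standard convergence proofs [2, 11, 12, 16, 18] use the fact that consecutive transition kernels become close. Quantitative results include those of Pillai and Smith [15] under curvature conditions, Brown and Rosenthal [5] on subgeometric rates, and Hofstadler and Rudolf [10] for increasingly rare adaptation. Hird, Maire and Negrea [9] give non-asymptotic bounds for schemes that first learn a preconditioner and then apply it.

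Closeness of kernels in total variation is of little use for our question. At time $t$, each of the $d$ proposal scales of SCAM typically changes by a relative amount of order $1/t$. The resulting bound for the distance between consecutive sweeps is of order $\sqrt d/t$. This says nothing when $t$ is a power of $\log d$.

### 1.2 Theory of single component samplers

Without adaptation, dimension-free rates per $d$ updates are known for smooth, strongly log-concave targets. Ascolani, Lavenant and Zanella [3] proved entropy contraction for the random scan Gibbs sampler. Secchi and Zanella [19] bounded the spectral gap of random scan Metropolis-within-Gibbs, assuming that the proposal variances are already comparable to the conditional variances.

SCAM differs from these samplers in three ways. Its scan is deterministic. Its scales may be badly wrong, and some of them can stay wrong for a time polynomial in $d$. Finally, the scales depend on the present state, so the process need not preserve the target.

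### 1.3 Aim of this paper

We show that SCAM nevertheless reaches any fixed average accuracy per coordinate in polylogarithmically many sweeps. This holds for all well-conditioned log-concave targets, under the conditions on the initialization stated in Sec. 2.2. We know of no earlier result of this kind for a Metropolis algorithm that adapts at every sweep.

Sec. 2 states the theorem, and Sec. 3 gives its consequences for the usual estimates. Appendix A proves an inequality for a single sweep. Appendix B contains the proof of the theorem.

## 2 The SCAM algorithm in high dimensions

### 2.1 The algorithm

Let $\pi\propto e^{-V}$ be the target. Sweep $t$ produces $X_t$ from $X_{t-1}$ by applying the following step to $i=1,\dots,d$ in this order.

1. Propose to add an $N(0,C_t^i)$ increment to coordinate $i$, where
$$
C_t^i=\begin{cases}C_0^i,&t\le t_0,\\[2pt] s\Big(\dfrac{S_t^i}{t-1}+\varepsilon\Big),&t>t_0,\end{cases}
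\qquad
S_t^i=\sum_{r<t}(X_r^i-\bar X_t^i)^2,\qquad \bar X_t=\frac1t\sum_{r<t}X_r .
$$
2. Accept with probability $\min(1,e^{-\Delta})$, where $\Delta$ is the proposed change of $V$.

Here $t_0\ge1$ and $\varepsilon>0$. We allow $1\le s\le 6$, which covers both $2.4$ and $2.4^2$. The variances are not truncated from above, and no part of the history is discarded.

### 2.2 The convergence theorem

We make two assumptions, with parameters $\kappa,B\ge1$ and $\Lambda\ge2$.

**(A)** $V\in C^2(\mathbb R^d)$, and there is a positive diagonal matrix $D=\operatorname{diag}(\ell_1,\dots,\ell_d)$ such that $I\preceq D\,\nabla^2V(x)\,D\preceq\kappa I$ for all $x$.

The algorithm does not know the scales $\ell_i$. Put $\|x\|=|D^{-1}x|$, let $W_2$ be the quadratic Wasserstein distance for this norm, and let $x_*$ be the mode.

**(B)** The starting point is deterministic with $\|X_0-x_*\|^2\le Bd$. For all $i$,
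$$\Lambda^{-1}\le \varepsilon/\ell_i^2\le B,\qquad C_0^i/\ell_i^2\ge\Lambda^{-1}.$$

**Theorem 1.** *There is an absolute constant $C$ with the following property. Assume (A) and (B), let $N\ge2$, and put*
$$p=\kappa+B+t_0+\log(d\Lambda N).$$
*Let $J$ be any discrete random variable, possibly depending on the whole run, whose Shannon entropy is at most $d\sqrt N$. Then*
$$
\frac1{dN}\sum_{t=0}^{N-1}\mathbb E\,W_2^2\big(\operatorname{Law}(X_t\mid J),\pi\big)\le C\,p^{C}N^{-1/32}. \tag{1}
$$

A constant $J$ gives a statement about the laws of the iterates. Other choices give statements about a single run. The mismatch $\Lambda$ enters only through its logarithm, and this is the gain from adapting.

## 3 Consequences

### 3.1 Means and standard deviations

Let $m_i$ and $\sigma_i$ be the mean and standard deviation of coordinate $i$ under $\pi$. Put $\hat\sigma_i=(S_N^i/N)^{1/2}$.

**Corollary 2.** *Under (A) and (B), with another absolute constant $C$,*
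$$
\frac1d\sum_{i=1}^d\mathbb E\,\frac{(\bar X_N^i-m_i)^2+(\hat\sigma_i-\sigma_i)^2}{\sigma_i^2}\le Cp^CN^{-1/32}.
$$
*The same bound holds for $d^{-1}\mathbb E\,|N^{-1}\sum_{t<N}\Phi(X_t)-\int\Phi\,d\pi|^2$ whenever $\Phi:\mathbb R^d\to\mathbb R^d$ satisfies $|\Phi(x)-\Phi(y)|\le\|x-y\|$.*

**Proof.** Change coordinates so that $D=I$ and $x_*=0$. The Cramér–Rao inequality gives $\sigma_i^2\ge1/\kappa$. A Metropolis step increases $V$ by at most 1 in expectation, so $\mathbb E|X_t|^2\le\kappa Bd+2dt$. This proves the claims if $N$ is bounded by a fixed power of $p$.

Otherwise, let $J$ list the numbers $\bar X_N^i$ and $\hat\sigma_i$ and the coordinates of the average of $\Phi(X_t)-\Phi(0)$, each rounded down to a multiple of $1/N$. By the moment bound, $J$ has entropy at most $Cpd\le d\sqrt N$.

Put $\nu=N^{-1}\sum_{t<N}\operatorname{Law}(X_t\mid J)$. By convexity, $d^{-1}\mathbb EW_2^2(\nu,\pi)$ satisfies the bound (1). The means, standard deviations and $\Phi$-integrals of $\nu$ are within $2/N$ of their empirical counterparts in each coordinate. Each of these three vectors is within Euclidean distance $W_2(\nu,\pi)$ of the corresponding vector for $\pi$. $\square$

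For fixed $\kappa$, $B$, $t_0$ and accuracy, SCAM therefore needs $O(d\log^C(d\Lambda))$ evaluations of the target. This is optimal up to logarithms among single component methods, since $o(d)$ updates leave almost all coordinates at their starting values.

### 3.2 Rotated sampling directions

The theorem applies in any fixed basis. If the rotation suggested in [8, Sec. 2.3] is chosen in a preliminary run, one checks (A) and (B) in the rotated coordinates. For a Gaussian target and its exact principal axes, $\kappa=1$. The cost of finding the rotation is not covered here.

## 4 Discussion

The proof rests on the fact that $(t-1)C_t^i$ never decreases. After rounding, a run can therefore follow only about $\exp(d\sqrt N)$ schedules of proposal scales, up to logarithms in the exponent. Every deterministic schedule preserves $\pi$. Hence, given its schedule, the adaptive path has small relative entropy *per step* with respect to a stationary chain. This forces most one-dimensional conditional laws to be nearly right, and convexity transfers this to the joint law. The main remaining difficulty is that a few coordinates, with huge gradients or wrong scales, might carry most of the error.

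Several of the tools have earlier sources.

- Deducing local equilibrium from an entropy bound goes back to Guo, Papanicolaou and Varadhan [6].
- Combining the forward and the reversed chain is in the spirit of Lyons and Zheng [13].
- Russo and Zou [17] bound the bias of an adaptive choice by the information it uses.
- The use of the Knothe map, and of a partial move along one of its coordinates, is taken from [3].
- Lemma 3 is a nonlinear form of the triangular truncation bound used by Oswald [14], proved by the Rademacher–Menshov device.
- Vihola [20] analysed the growth of a proposal variance that is too small.

The result has limits. The exponent $1/32$ is not meant to be sharp, and we have not computed $C$. We claim nothing about total variation or about a prescribed single iterate. The average over coordinates cannot be replaced by a maximum. Indeed, for the standard Gaussian target and $X_0=\sqrt d\,e_1$ we have $\hat\sigma_1\ge|\sqrt d-\bar X_N^1|/\sqrt N$, so one of the two estimates for the first coordinate is wrong while $N\ll d$.

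## 5 Appendix A: From conditional laws to the joint law

From now on $D=I$, $x_*=0$ and $V(0)=0$. The floor $\varepsilon$ becomes $\varepsilon_i\in[\Lambda^{-1},B]$ in coordinate $i$. Put $\rho_i^2=\int x_i^2\,d\pi$, so that $\sum_i\rho_i^2\le d$. Let $G_i$ be the kernel that resamples coordinate $i$ from its conditional law under $\pi$. We write $H$ for relative entropy.

We use the following standard facts [4]. A probability density $\pi'\propto e^{-U}$ with $\nabla^2U\succeq I$ has coordinate variances at most 1. It also satisfies
$$
W_2^2(\nu,\pi')\le2H(\nu|\pi')\le\int\Big|\nabla\log\frac{d\nu}{d\pi'}\Big|^2d\nu. \tag{2}
$$

Call $z_0,\dots,z_d\in\mathbb R^d$ a *sweep* if each $z_i-z_{i-1}$ is a multiple of $e_i$. Put $\beta=\kappa\lceil\log_2d\rceil$.

**Lemma 3.** *Every sweep satisfies* $\sum_i\big(\partial_iV(z_{i-1})-\partial_iV(z_0)\big)^2\le\beta^2|z_d-z_0|^2$.

**Proof.** Let $j_r(i)=2^r\lfloor(i-1)/2^r\rfloor$. The $i$th difference is the sum, over $0\le r<\lceil\log_2d\rceil$, of the terms
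$$\partial_iV(z_{j_r(i)})-\partial_iV(z_{j_{r+1}(i)}).$$
Fix $r$. Each nonzero term is the $i$th component of one of the vectors $\nabla V(z_{(2m+1)2^r})-\nabla V(z_{2m2^r})$. The corresponding increments of $z$ involve disjoint sets of coordinates. So the squares of the terms sum to at most $\kappa^2|z_d-z_0|^2$. Now apply Minkowski's inequality in $r$. $\square$

**Proposition 4.** *Let $Z_0,\dots,Z_d$ be a random sweep with finite second moments, and let $\nu_i$ be the law of $Z_i$. Suppose that $\nu_0$ is the convolution of a compactly supported law with $N(0,\zeta^2I)$, where $0<\zeta\le1$. Then, for every $F\subset\{1,\dots,d\}$,*
$$
\begin{aligned}
H(\nu_0|\pi)+\tfrac18W_2^2(\nu_0,\pi)\le{}&\beta^2\,\mathbb E|Z_d-Z_0|^2+4\kappa\sum_{i\notin F}H(\nu_{i-1}|\nu_{i-1}G_i)\\
&+\sum_{i\in F}\Big(\mathbb E|\partial_iV(Z_{i-1})Z_{i-1}^i|+\rho_i\|\partial_iV(Z_{i-1})\|_{L^2}+\log\frac e\zeta\Big).
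\end{aligned}
$$

**Proof.** Let $T$ be the Knothe map from $\nu_0$ to $\pi$ in which $T_i$ depends on $x_i,\dots,x_d$ and increases in $x_i$. Put $Y=T(Z_0)$ and $v=Z_0-Y$. The vectors $Z_{i-1}$ and $Z_0$ agree in coordinates $i,\dots,d$. So $v_i$ and $\partial_iT_i$ may be evaluated at either of them.

The derivative $\partial_iT_i$ is the conditional density of $Z_0^i$ given the later coordinates, divided by that of $Y^i$. Its logarithm is integrable. The first density is at most $(2\pi\zeta^2)^{-1/2}$, and $\operatorname{Var}Y^i\le1$. Hence
$$\mathbb E\log\partial_iT_i\le\log(e/\zeta). \tag{3}$$

Put $\Theta_i=\mathbb E[\partial_iV(Z_{i-1})v_i+\log\partial_iT_i]$. The change of variables formula, strong convexity and Lemma 3 give
$$
\begin{aligned}
H(\nu_0|\pi)&=\mathbb E\Big[V(Z_0)-V(Y)+\sum_i\log\partial_iT_i\Big]\\
&\le\mathbb E\Big[\nabla V(Z_0)\cdot v-\tfrac12|v|^2+\sum_i\log\partial_iT_i\Big]\\
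&\le\sum_i\Theta_i+\beta^2\mathbb E|Z_d-Z_0|^2-\tfrac14\mathbb E|v|^2 .
\end{aligned}
$$
For $i\in F$, bound $\Theta_i$ using $|v_i|\le|Z_{i-1}^i|+|Y^i|$ and (3).

For $i\notin F$, let $\nu'$ be the law of $Z_{i-1}-\lambda v_ie_i$, where $\lambda=1/(4\kappa)$. On each line parallel to $e_i$ this is an increasing change of variables. Its derivative is $1-\lambda+\lambda\partial_iT_i\ge(\partial_iT_i)^\lambda$. Since $\partial_i^2V\le\kappa$,
$$
0\le H(\nu'|\nu'G_i)\le H(\nu_{i-1}|\nu_{i-1}G_i)-\lambda\Theta_i+\tfrac12\kappa\lambda^2\,\mathbb Ev_i^2 .
$$
Thus $\Theta_i\le4\kappa H(\nu_{i-1}|\nu_{i-1}G_i)+\frac18\mathbb Ev_i^2$. Sum over $i$ and use $W_2^2(\nu_0,\pi)\le\mathbb E|v|^2$. $\square$

**Remark.** Take $\nu_i=\nu_{i-1}G_i$ and $F=\emptyset$, and couple consecutive laws optimally on each line. The conditional entropies telescope, and (2) gives
$$H(\nu_0G_1\cdots G_d|\pi)\le\Big(1-\frac1{4\kappa+2\beta^2}\Big)H(\nu_0|\pi).$$
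Truncation, mollification and lower semicontinuity extend this to all $\nu_0$. It is a deterministic scan counterpart of the contraction in [3].

## 6 Appendix B: Proof of Theorem 1

### 6.1 Notation and a good event

We write $a\lesssim b$ for $a\le Cp^Cb$ with an absolute constant $C$. We write $\tilde O(b)$ for a quantity whose absolute value is $\lesssim b$.

Index the steps by $k=(t,i)$, and let $X_k^-$ and $X_k^+$ be the states before and after step $k$. Put
$$h_k=(C_t^i)^{1/2},\qquad g_k=\partial_iV(X_k^-).$$
Step $k$ proposes the increment $h_k\xi_k$ and accepts it if $\Delta\le E_k$. The $\xi_k$ are standard normal, the $E_k$ are standard exponential, and all are independent. In particular
$$
\tfrac12|X_k^+|^2\le V(X_k^+)\le\tfrac12\kappa Bd+\sum_{j\le k}E_j . \tag{4}
$$

Put $\delta=N^{-1/32}$. By (4), the left side of (1) is $\lesssim N$. We may therefore assume that $\delta\le(C'p)^{-C'}$, with $C'$ as large an absolute constant as we need. With a large absolute constant $C_1$, set
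$$
L=\lceil C_1p\rceil,\qquad R=C_1\kappa L,\qquad\tau=\lceil\delta^{-2}\rceil,\qquad q=\lfloor\tau/(2L)\rfloor .
$$
Choose an integer $n\in[\delta^{-12},\delta^{-12}+\tau]$ such that $\tau$ divides $N-n$. Unless stated otherwise, sums over $k$ run over the steps with $n<t\le N$. For each coordinate, divide these steps into *blocks* of $\tau$ consecutive times.

Let $\Omega$ be the event that all of the following hold.

- **(Ω1)** $|\xi_k|\le L$ and $E_k\le L$ for all steps with $1\le t\le N$.
- **(Ω2)** Every coordinate has an accepted proposal in the first $n$ sweeps.
- **(Ω3)** Every block has at most $4\delta^{-1/2}$ steps with $E_k\le\delta^{3/2}$.
- **(Ω4)** For each sign, every block contains consecutive times $r+1,\dots,r+2q$ with
$$\pm\sum_{j=1}^q\ \sum_{t=r+j+1}^{r+j+q}\xi_{t,i}\ge q^{3/2}.$$

Then $\mathbb P(\Omega^c)\le(dN)^{-10}$. For (Ω1) and (Ω3) this follows from standard tail bounds.

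For (Ω2), a coordinate that has never moved has $h_k^2\le6B$ after time $t_0$. A proposal with $g_k\xi_k\le0$ and $|\xi_k|\le(6\kappa B)^{-1/2}$ then has $\Delta\le1/2$. So each attempt succeeds with probability at least $c/p$.

For (Ω4), a block contains $L$ disjoint candidate intervals. Their double sums are independent centred Gaussians with variance at least $2q^3/3$.

Finally, put
$$\mathcal A=dN+\sum_{t=0}^N\mathbb E|X_t|^2 .$$
Lemma 3, the bound $|\nabla V(x)|\le\kappa|x|$ and the bound $S_t^i\le\sum_{r\le N}(X_r^i)^2$ give
$$
\mathbb E\sum_kg_k^2\lesssim\mathcal A,\qquad\mathbb E\sum_kh_k^2\lesssim\mathcal A. \tag{5}
$$

### 6.2 Comparison with stationary chains

Fix a coordinate and omit its index. For $t>t_0$ put
$$u_t=\log\big((t-1)h_t^2\big),\qquad z_t=|X_{t-1}-\bar X_t|/h_t .$$

**Lemma 5.** *On $\Omega$ the following hold.*

*(a) The sequence $u_t$ is nondecreasing, and $|u_t|\lesssim1$ for $t_0<t\le N+1$.*

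*(b) $z_t\lesssim t^{1/3}$ for $n<t\le N$, and $\sum_{n<t\le N}z_t^2\lesssim N$.*

*(c) Within a block, $\log h_t$ varies by $\tilde O(\delta^2)$.*

**Proof.** We have $e^{u_t}=s(S_t+(t-1)\varepsilon_i)$ and $S_t-S_{t-1}=\frac t{t-1}z_t^2h_t^2$. Together with (4) this gives (a). It also gives, for $t>n$,
$$
\frac{z_t^2}{t}\le1-e^{u_{t-1}-u_t}\le\frac{12z_t^2+1}{t-1}. \tag{6}
$$
The left inequality and (a) prove the second part of (b).

By (a), $h_r\le2h_t$ for $t/2<r\le t$. So the moves at these times have size at most $2Lh_t$. Let $j=\min(\lfloor t/2\rfloor,\lceil z_t/(4L)\rceil)$. The values $X_{t-1},\dots,X_{t-j}$ are all at distance at least $z_th_t/2$ from $\bar X_t$. Hence $jz_t^2h_t^2/4\le S_t\le th_t^2$, which gives $z_t\lesssim t^{1/3}$.

Now (6) gives $u_t-u_{t-1}\lesssim t^{-1/3}\le\delta^4$, and (c) follows. $\square$

Round $u_t$ up to a multiple $\hat u_t$ of $N^{-1/2}$, and put $\hat h_t^2=e^{\hat u_t}/(t-1)$. Then
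$$1\le\hat h_k/h_k\le e^{1/(2\sqrt N)}.$$
We call $\hat h=(\hat h_k)_{n<t\le N}$ the *schedule*. The *path* is $X_n$ together with all later states $X_k^+$, up to sweep $N$.

For a deterministic schedule $\omega$, let $P_k$ be the Metropolis kernel of step $k$ with scale $\omega_k$. Let $\mathbb P_\omega$ be the law of the path under these kernels, started from $X_n\sim\pi$. Each $P_k$ is $\pi$-reversible. So the reversed path is a Markov chain with the same kernels in the opposite order.

**Lemma 6.** *There is a number $K\lesssim d\sqrt N$ such that $\hat h$ takes at most $e^K$ values on $\Omega$, and*
$$\mathbb P(\text{path}\in A,\ \hat h=\omega,\ \Omega)\le e^K\,\mathbb P_\omega(A)$$
*for every $\omega$ and every measurable $A$.*

**Proof.** By Lemma 5(a), in each coordinate $\hat u$ is a nondecreasing sequence in a fixed set of $m\lesssim\sqrt N$ values. There are at most $(N+1)^m$ such sequences. This proves the first claim.

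Condition on the first $n$ sweeps. On $\{\hat h=\omega\}$, the density of each later proposed increment is at most $e^{1/(2\sqrt N)}$ times the $N(0,\omega_k^2)$ density. The acceptance rule is the same in both processes. So the conditional probability of $\{\text{path}\in A,\ \hat h=\omega\}$ is at most $e^{d\sqrt N/2}\,\mathbb P_\omega(A\mid X_n)$.

It remains to bound the law of $X_n$. Under (Ω2), each $X_n^i$ equals the value proposed at some time $t_i\le n$. For fixed $t_1,\dots,t_d$, these proposed values have joint density at most $\Lambda^{d/2}$, since each has conditional density at most $\Lambda^{1/2}$ given its past. Thus the law of $X_n$, restricted to (Ω2), has density at most $n^d\Lambda^{d/2}$.

If (Ω1) holds up to time $n$, then (4) gives $\pi(X_n)\ge e^{-\tilde O(dn)}$. Restricted to these two events, which depend only on the first $n$ sweeps, the law of $X_n$ is therefore at most $e^{\tilde O(dn)}\pi$. Since $n\le\sqrt N$, the second claim follows. $\square$

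Suppose that path functionals $\Psi_\omega\ge0$ satisfy $\mathbb E_\omega e^{\Psi_\omega}\le e$ for all $\omega$. Lemma 6 and Jensen's inequality then give
$$
\mathbb E[1_\Omega\Psi_{\hat h}]\le\log(1+e^{2K+1})\lesssim d\sqrt N=\delta^{16}dN. \tag{7}
$$

### 6.3 Large gradients

Call step $k$ *marked* if
$$|g_k|\ge\gamma(\hat h_k),\qquad\text{where }\gamma(h)=R+\delta^2/h+\delta h .$$
Put $D_k=\min(h_k|g_k|,\ |g_k|^3/h_k)$.

**Lemma 7.** *We have*
$$
\mathbb E\,1_\Omega\sum_{k\text{ marked}}(1+D_k)\lesssim\delta^{12}dN, \tag{8}
$$
$$
\mathbb E\,1_\Omega\sum_k|X_k^+-X_k^-|^2\,1\{|X_k^+-X_k^-|>R\}\lesssim\delta^{16}dN. \tag{9}
$$

**Proof.** *Large drops of $V$.* Let $Y_k=(V(X_k^-)-V(X_k^+)-L)_+$. For the reversed chain under $\mathbb P_\omega$, a drop of $V$ by $\Delta$ is an uphill move, accepted with probability $e^{-\Delta}$. Thus the conditional expectation of $e^{Y_k/2}$, given $X_k^+$ and all later states, is at most $1+e^{-L}\le1+1/(dN)$.

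So (7) applies to $\frac12\sum Y_k$. The event $\Omega^c$ contributes negligibly, by the Cauchy–Schwarz inequality, because $\sum Y_k$ is at most $V(X_0)$ plus the sum of all the $E_j$. Hence $\mathbb E\sum Y_k\lesssim\delta^{16}dN$.

Let $\mathcal B_k=\{|g_k|\ge R/4,\ h_k|g_k|\ge8L\}$ and $r=\min(h_k,|g_k|/\kappa)$. On $\mathcal B_k$ we have $|g_k|r\ge8L$. With conditional probability at least $cr/h_k$, the proposal points against the gradient and has length in $[r/2,r]$. Such a proposal lowers $V$ by at least $|g_k|r/4$. So on $\mathcal B_k$ the conditional expectation of $Y_k$ is at least $c|g_k|r^2/h_k\ge cD_k/\kappa^2$. Therefore
$$
\mathbb E\sum_kD_k1_{\mathcal B_k}\lesssim\delta^{16}dN. \tag{10}
$$

*Large moves.* On $\Omega$, an accepted move of length $y>R$ satisfies $y^2/2-|g_k|y\le L$. Hence $|g_k|\ge y/4$. Also $h_k\ge y/L$, so $\mathcal B_k$ holds. The conditional expectation of $h_k^2\xi_k^2\,1\{h_k|\xi_k|\le4|g_k|\}$ is at most $C\min(h_k^2,|g_k|^3/h_k)\le CD_k$. Thus (10) gives (9).

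*Small scales.* Fix $\omega$ and a step $k=(t,i)$. Write $g=\partial_iV(x)$, and let $V_i(x)$ be the minimum of $V$ on the line $x+\mathbb Re_i$. Then
$$g^2/(2\kappa)\le V(x)-V_i(x)\le g^2/2. \tag{11}$$
Put $\chi=1+e^{(V-V_i-L)/2}$ and $\phi(\Delta)=\min(1,e^{-\Delta})(e^{\Delta/2}-1)$. Then $P_k\chi-\chi=(\chi-1)\,\mathbb E\phi(\Delta)$, where the expectation is over the proposal.

The function $\phi$ is $\frac12$-Lipschitz, and $\phi(a)+\phi(-a)=-(1-e^{-|a|/2})^2$. Also $|\Delta-g\omega_k\xi|\le\kappa\omega_k^2\xi^2/2$. So there is an absolute constant $c_0\in(0,1)$ with
$$\mathbb E\phi(\Delta)\le-c_0\min(1,\omega_k^2g^2)+\kappa\omega_k^2/4 .$$

Suppose that $\omega_k^2\le c_0/\kappa$. If $g^2\ge\kappa/c_0$, the right side is at most $-\frac34c_0\min(1,\omega_k^2g^2)$. If $g^2<\kappa/c_0$, then (11) gives $\chi-1\le1/(dN)$. If $|g|\ge R$, then (11) gives $\chi-1\ge\chi/2$. Consequently
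$$
U_k:=\log\frac{\chi}{P_k\chi}\ge c\min(1,\omega_k^2g^2)\,1\{|g|\ge R\}-\frac1{dN}.
$$

Over the steps with $\omega_k^2\le c_0/\kappa$, form the two products
$$\prod\frac{\chi(X_k^+)}{P_k\chi(X_k^-)}\qquad\text{and}\qquad\prod\frac{\chi(X_k^-)}{P_k\chi(X_k^+)},$$
using at each step the function $\chi$ of its coordinate. Both have $\mathbb P_\omega$-expectation 1, by the forward and the backward Markov property respectively. The Cauchy–Schwarz inequality gives
$$\mathbb E_\omega\exp\Big(\tfrac12\sum\big(U_k(X_k^-)+U_k(X_k^+)\big)\Big)\le1 .$$
A marked step has $|g_k|\ge R$ and $\hat h_k|g_k|\ge\delta^2$. By (7), the expected number on $\Omega$ of marked steps with $\hat h_k^2\le c_0/\kappa$ is therefore $\lesssim\delta^{-4}\delta^{16}dN$.

At every other marked step, $\mathcal B_k$ holds and $D_k\ge\delta$. So (10) bounds the number of these steps. Finally, a marked step outside $\mathcal B_k$ has $D_k\le8L$. Together with (10), these bounds prove (8). $\square$

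### 6.4 Local equilibrium

Put $\hat g_k=\lfloor g_k\rfloor$ at marked steps and $\hat g_k=0$ elsewhere. Then $|g_k-\hat g_k|\le\gamma(\hat h_k)$. Define the *label* $\Xi$ to be $(J,\hat h,\hat g)$ on $\Omega$ and $(J,*)$ on $\Omega^c$.

On $\Omega$, the position and value of a mark can be encoded in $\tilde O(1)$ bits. By Lemma 6 and (8), the entropy of $\Xi$ is $\lesssim\delta^{12}dN$.

Fix a value $l$ of the label that has positive probability on $\Omega$. Let $\omega$ be its schedule, and let $Q$ be the conditional law of the path. Lemma 6 gives $H(Q|\mathbb P_\omega)\le K-\log\mathbb P(\Xi=l)$. Averaging over the label,
$$
\mathbb E\,1_\Omega H(Q|\mathbb P_\omega)\lesssim\delta^{12}dN. \tag{12}
$$
Let $\mu_k^\pm$ be the law of $X_k^\pm$ under $Q$.

**Lemma 8.** *For each such label there is a process $\tilde X$ that changes only coordinate $i$ at step $k=(t,i)$, and has the laws $\mu_k^-$ and $\mu_k^+$ before and after that step. Its mean square increments $w_k$ satisfy*
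$$
\mathbb E\,1_\Omega\sum_kw_k\lesssim\delta^6dN. \tag{13}
$$
*Moreover,*
$$
\mathbb E\,1_\Omega\sum_{k:\ \delta^2/2\le\hat h_k\le2/\delta}\|\mu_k^--\mu_k^-G_i\|_1\lesssim\delta^4dN. \tag{14}
$$

**Proof.** Let $M_k$ be the law of $(X_k^-,X_k^+)$ under $Q$, and let $M_k^\top$ be its transpose. Put
$$\alpha_k=H(M_k|\mu_k^-\otimes P_k)+H(M_k^\top|\mu_k^+\otimes P_k).$$
Apply the chain rule for relative entropy in each direction of time, and use convexity. This gives $\sum\alpha_k\le2H(Q|\mathbb P_\omega)$. By (12),
$$\mathbb E\,1_\Omega\sum_k\sqrt{\alpha_k}\lesssim\delta^6dN. \tag{15}$$

Omit the index $k$. Let $\Pi=\pi\otimes P$, which is a symmetric measure. Put
$$m=\frac{dM}{d\Pi},\qquad a^2=\frac{d\mu^-}{d\pi},\qquad b^2=\frac{d\mu^+}{d\pi},\qquad a,b\ge0.$$
Relative entropy dominates squared Hellinger distance. So, in $L^2(\Pi)$,
$$\|\sqrt m-a(x)\|^2+\|\sqrt m-b(x')\|^2\le\alpha .$$

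The operator $P$ is positive semidefinite. Indeed, the Gaussian proposal density is a positive definite function, and $\min(\pi(x),\pi(x'))=\int_0^\infty1_{\pi(x)>r}1_{\pi(x')>r}\,dr$. Under $\Pi$, the conditional mean of $a(x)$ given $x'$ is $Pa(x')$. Hence
$$
\langle a,(I-P)a\rangle_\pi\le\langle a,(I-P^2)a\rangle_\pi\le\|a(x)-b(x')\|^2\le2\alpha. \tag{16}
$$
It follows that $\|a(x)-a(x')\|\le2\sqrt\alpha$. Thus $\sqrt m$ is within $4\sqrt\alpha$ of its transpose, and $\|M-M^\top\|_1\le8\sqrt\alpha$.

The measure $M\wedge M^\top$ has two equal marginals. Replace this part of $M$ by the diagonal measure with the same marginals. The result is a coupling of $\mu^-$ and $\mu^+$ that moves only coordinate $i$. Its quadratic cost satisfies
$$w\le8R^2\sqrt\alpha+\int|x-x'|^2\,1\{|x-x'|>R\}\,dM .$$
Glue these couplings to obtain $\tilde X$. Now (13) follows from (15) and (9).

For (14) we use the one-dimensional case of [1, Theorem 1]. If $1\le U''\le\kappa$, random walk Metropolis for $e^{-U}$ with $N(0,h^2)$ increments has spectral gap at least $ch^2e^{-2\kappa h^2}$. For $h>\kappa^{-1/2}$, the proposal density is at least $\kappa^{-1/2}/h$ times the one with scale $\kappa^{-1/2}$. So for all $h$ the gap is at least $c\min(h^2,\kappa^{-3/2}/h)$.

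Apply this on each line parallel to $e_i$. For the scales in (14), inequality (16) gives $\|a-G_ia\|_{L^2(\pi)}\lesssim\delta^{-2}\sqrt\alpha$. Finally,
$$\|\mu^--\mu^-G_i\|_1\le2\|a^2-(G_ia)^2\|_{L^1(\pi)}\le4\|a-G_ia\|_{L^2(\pi)},$$
and (15) gives (14). $\square$

### 6.5 The irregular steps

We work on $\Omega$. For a block $I$, let $h_I$ be the value of $\hat h$ at its first step. Put
$$\gamma_I=\gamma(h_I),\qquad b_I=\max_{k\in I}|\hat g_k| .$$
By Lemma 5(c), both $h_k$ and $\hat h_k$ equal $h_I(1+\tilde O(\delta^2))$ throughout $I$. In particular $|g_k-\hat g_k|\le2\gamma_I$ there.

If $b_I\le16\gamma_I$, then $|g_k|\le18\gamma_I$ on $I$, and we distinguish three types.

- **Type 1:** $\delta^2\le h_I\le1/\delta$. Here $|g_k|\le18(R+2)$.
- **Type 2:** $h_I>1/\delta$. Here $1+|g_k|\lesssim\delta h_k$.
- **Type 3:** $h_I<\delta^2$. Here $h_k|g_k|\lesssim\delta^2$.

If $b_I>16\gamma_I$, then $1+g_k^2\le5b_I^2$ on $I$, and there are three further types.

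- **Type 4:** $b_I\le8\kappa Lh_I$.
- **Type 5:** $b_I>8\kappa Lh_I$ and $\max_I\hat g-\min_I\hat g\ge b_I/2$.
- **Type 6:** all remaining blocks. Here every step is marked, $g_k$ has constant sign, and $|g_k|\ge b_I/4\ge\kappa Lh_k$.

The type of a block is a function of the label. We call the steps in blocks of type 1 *regular*, and all other steps *irregular*.

**Lemma 9.** *On $\Omega$, for each coordinate, the times $t$ in blocks of types 3 and 6 satisfy $\sum1/t\lesssim\delta^2$.*

**Proof.** Omit the coordinate index. In a block of type 3, every proposal has $\Delta\le h_k|g_k|L+\kappa h_k^2L^2/2\le\delta^{3/2}$. By (Ω3), at most $4\delta^{-1/2}$ proposals in the block are rejected.

In a block of type 6, every proposal against the gradient is accepted. So every increment is at least $h_k\xi_k$ if the gradient is negative, and at most $h_k\xi_k$ if it is positive.

In both cases there is a sign such that, for all times $r<r'$ in the block,
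$$\pm(X_{r'}-X_r)\ge h_I\Big(\pm\sum_{t=r+1}^{r'}\xi_t-\tilde O(\delta^{-1/2})\Big).$$
Take the interval that (Ω4) provides for this sign. Since $\delta^{-1}\lesssim\sqrt q$ and $\delta$ is small,
$$\Big|\sum_{j=1}^q(X_{r+j+q}-X_{r+j})\Big|\ge\tfrac12q^{3/2}h_I .$$
These $q$ pairs of times are disjoint. So the sum of the squared deviations of the values in the block from any constant is at least $q^2h_I^2/8$.

Let the times of the block be $a+1,\dots,a+\tau$. Then $S_{a+\tau+1}-S_{a+1}\ge q^2h_I^2/8$. Hence
$$u_{a+\tau+1}-u_{a+1}\ge\log\Big(1+\frac{q^2}{8a}\Big)\ge\frac{q^2}{16a}.$$
By Lemma 5(a), the sum of $q^2/a$ over all such blocks is $\lesssim1$. Each block contributes at most $\tau/a$ to $\sum1/t$, and $\tau/q^2\lesssim\delta^2$. $\square$

**Lemma 10.** *With $\|g_k\|_Q^2=\mathbb E[g_k^2\mid\Xi]$,*
$$
\mathbb E\,1_\Omega\sum_{k=(t,i)\text{ irregular}}\big(1+|g_k||X_{t-1}^i|+\rho_i\|g_k\|_Q\big)\lesssim\delta\mathcal A .
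$$

**Proof.** *Types 2, 4 and 5.* We have $\mathbb E\sum_k((X_{t-1}^i)^2+\rho_i^2)\le\mathcal A$. By the Cauchy–Schwarz inequality, it is enough to show that $\mathbb E\,1_\Omega\sum(1+g_k^2)\lesssim\delta^2\mathcal A$, where the sum is over the steps of these types. For type 2 this follows from (5).

A block of type 4 contains a marked step with $|\hat g_k|=b_I$. At this step $b_I/2\le|g_k|$ and $\delta h_k\le|g_k|\lesssim h_k$. Hence $\tau b_I^2\lesssim\delta^{-3}D_k$. By (8), these blocks contribute $\lesssim\delta^9dN$.

For type 5, put $\bar g_k=\mathbb E[g_k\mid\Xi]$. Then $|\bar g_k-\hat g_k|\le2\gamma_I\le b_I/8$. So $\bar g$ oscillates by at least $b_I/4$ on $I$, and
$$\tau b_I^2\le16\tau^2\sum_{t,t+1\in I}(\bar g_{t+1,i}-\bar g_{t,i})^2 .$$
The number $\bar g_k$ depends only on $\mu_k^-$, so it can be computed from $\tilde X$. In each sweep of $\tilde X$, compare the partial derivatives with those at the start of the sweep by Lemma 3. Compare the starts of consecutive sweeps by the Lipschitz bound for $\nabla V$. This gives
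$$\sum_{t,i}(\bar g_{t+1,i}-\bar g_{t,i})^2\lesssim\sum_kw_k .$$
By (13), the blocks of type 5 contribute $\lesssim\delta^{-4}\delta^6dN=\delta^2dN$.

*Types 3 and 6.* By Lemma 9, there are $\lesssim\delta^2N$ such steps for each coordinate. Write
$$|X_{t-1}^i|\le|\bar X_t^i|+h_kz_k,\qquad(\bar X_t^i)^2\le\frac1t\sum_{r\le N}(X_r^i)^2 .$$
Lemma 9 gives $\mathbb E\,1_\Omega\sum((\bar X_t^i)^2+\rho_i^2)\lesssim\delta^2\mathcal A$, where the sum is over these steps. By (5) and the Cauchy–Schwarz inequality, the terms $|g_k||\bar X_t^i|$ and $\rho_i\|g_k\|_Q$ contribute $\lesssim\delta\mathcal A$.

Only $\sum h_k|g_k|z_k$ remains. For type 3 it is $\lesssim\delta^2dN$, by Lemma 5(b). For type 6 we have $h_k|g_k|=D_k$. By Lemma 5(b) and (8), the expected contribution is $\lesssim N^{1/3}\delta^{12}dN=\delta^{4/3}dN$. $\square$

### 6.6 End of the proof

Fix a label on $\Omega$ and a sweep $t>n$. Let $\zeta=(dN)^{-2}$, and let $\Gamma$ be an independent standard Gaussian vector. Add $\zeta\Gamma$ to each of the $d+1$ states of $\tilde X$ in sweep $t$. We apply Proposition 4 to the resulting sweep, with $F$ the set of those $i$ for which $(t,i)$ is irregular.

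Consider a regular step $k=(t,i)$. Put $\mu=\mu_k^-$ and $\nu=\mu*N(0,\zeta^2I)$. We claim that
$$
H(\nu|\nu G_i)\lesssim\|\mu-\mu G_i\|_1+\delta. \tag{17}
$$

The conditional densities of $\nu$ are at most $(2\pi\zeta^2)^{-1/2}$. By (11), those of $\pi$ are at least $(2\pi)^{-1/2}e^{-(\partial_iV)^2/2}$. So the ratio $r=d\nu/d(\nu G_i)$ satisfies
$$\log_+r\le\log(1/\zeta)+(\partial_iV)^2/2 .$$
Since the step is regular, $|\partial_iV|\le18(R+2)+\kappa\zeta|\Gamma|$ at the smoothed state. The inequality $r\log r-r+1\le|r-1|(1+\log_+r)$ therefore gives
$$H(\nu|\nu G_i)\lesssim\|\nu-\nu G_i\|_1+\kappa^2\zeta^2d .$$

Next, let $\mu_y$ be the translate of $\mu G_i$ by $y$. The logarithmic derivatives of its conditional densities in coordinate $i$ differ from those of $\pi$ by at most $\kappa|y|$. By (2) and Pinsker's inequality, $\|\mu_y-\mu_yG_i\|_1\le\kappa|y|$. Averaging over $y=\zeta\Gamma$ gives
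$$\|\nu-\nu G_i\|_1\le2\|\mu-\mu G_i\|_1+\kappa\zeta\sqrt d .$$
This proves (17).

On $\Omega$ all states have norm $\lesssim\sqrt{dN}$. So the smoothing changes the first two terms for each $i\in F$ in Proposition 4 by $\tilde O(1)$. It changes the Wasserstein distance by at most $\zeta\sqrt d$.

Now sum Proposition 4 over $t>n$ and average over the label. Its three terms are controlled by (13), by (14) with (17), and by Lemma 10, respectively. We obtain
$$
\mathbb E\,1_\Omega\sum_{t=n}^{N-1}W_2^2\big(\operatorname{Law}(X_t\mid\Xi),\pi\big)\lesssim\delta\mathcal A .
$$
By (4), the times $t<n$ contribute $\lesssim dn^2\lesssim\delta^8dN$. By (4) and the Cauchy–Schwarz inequality, the event $\Omega^c$ contributes $\lesssim1$. Hence
$$
\mathcal W:=\sum_{t=0}^{N-1}\mathbb E\,W_2^2\big(\operatorname{Law}(X_t\mid\Xi),\pi\big)\lesssim\delta\mathcal A .
$$

On the other hand, $\int|x|^2d\pi\le d$ and $\mathbb E|X_N|^2\lesssim dN$, so $\mathcal A\le2\mathcal W+\tilde O(dN)$. Since $\delta\le(C'p)^{-C'}$, the term $\mathcal W$ can be absorbed on the left. This gives $\mathcal W\lesssim\delta dN$.

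Finally, $J$ is a function of $\Xi$, and $W_2^2(\cdot,\pi)$ is convex. This proves (1). $\square$
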